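# A Short Proof of the Hellinger Bound for the Group-Specific Recommender System

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bi, Qu, Wang, and Shen (2017) gave an exponential bound on the Hellinger error of penalized maximum likelihood in a latent factor model with group effects. We prove their bound by taking the expectation of one finite sum, without empirical process theory. We keep their bounded parameter space, their Lipschitz condition on the root density, and their condition on the penalty. We also make explicit two conventions: the rated pairs are sampled uniformly, and the logarithm in the rate is bounded below by a positive constant. The proof allows the number of latent factors to grow, gives explicit constants, and replaces the leading factor 7 by 1. A separate lower bound shows that the rate is optimal for the worst admissible rating distribution, provided the number of factors and the aspect ratio are bounded and there are enough ratings per parameter.

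**KEYWORDS**

Hellinger affinity; Latent factor model; Minimax lower bound; Penalized likelihood

## 1. Introduction

Latent factor models predict a large matrix of ratings from a small fraction of its entries. Every new user or item brings new parameters, so a useful error bound must show how the accuracy depends on both the size of the matrix and the number of ratings.

Bi et al. (2017) obtained such a bound for a model in which users and items also share effects within clusters. For $n$ users, $m$ items, $K$ factors, and $|\Omega|$ ratings, their Theorem 1 states that, outside an event of exponentially small probability, the squared Hellinger error is at most of order

$$\frac{(n+m)K}{|\Omega|}\log\frac{|\Omega|}{\sqrt{nmK}}.$$

The difficulty is that the estimator ranges over a continuum and the log-likelihood need not be bounded or concave. As their Remarks 2, 4, and 5 indicate, their analysis rests on the entropy inequalities for likelihood ratios of Wong and Shen (1995) and Shen (1998). Those inequalities are proved by truncation and chaining.

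A lighter approach works at one resolution. Covering the alternatives by finitely many sets goes back to Wald (1949), and the Hellinger affinity is a classical tool for bounding testing errors (Le Cam 1973). Barron and Cover (1991) and Li (1999) used the affinity for estimators on countable sets. Soni et al. (2016) carried this over to matrix completion, for discretized factors and under a bound on Kullback–Leibler divergences. Continuous models can be handled with upper brackets at a single scale (Zhang 2006, Section 3.2; Ge et al. 2023, Section 3). For Gaussian mixtures, Jiang (2026, Appendix D.2) combined a net with a truncation of the sample. These single-scale arguments are the closest to ours, although we know of no earlier application to the present theorem.

In this article, we make two contributions. First, we give a short, self-contained proof of the bound of Bi et al. (2017) under their assumptions. We take the sampling to be uniform and $|\Omega|/\sqrt{nmK}$ to be bounded below by a constant greater than one. The ingredients are classical. We arrange them so that three steps of the single-scale bracketing argument disappear, and we show that one scale gives the full rate for all $n$, $m$, and $K$. Second, we examine the description of this rate as "best possible." It is optimal in the worst case over admissible densities when $K$ and the aspect ratio are bounded and there are enough ratings per parameter. It can be improved for very unbalanced matrices.

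Section 2 fixes the model and the sampling scheme. Section 3 explains the method, Section 4 states the results, and Section 5 discusses their scope. Complete proofs follow in the Supplementary Materials.

## 2. Background and Model Framework

### 2.1. Background

Let $f(\cdot|\theta)$ be densities with respect to a probability measure $\nu$. The squared Hellinger distance between two of them is

$$h_\Theta^2(\tilde\theta,\theta)=\int\{f^{1/2}(r|\tilde\theta)-f^{1/2}(r|\theta)\}^2d\nu(r).$$

Expanding the square gives the affinity identity

$$\int f^{1/2}(r|\tilde\theta)f^{1/2}(r|\theta)\,d\nu(r)=1-\tfrac12h_\Theta^2(\tilde\theta,\theta). \tag{1}$$

In particular, $h_\Theta^2\le2$.

Let $\Omega$ consist of $|\Omega|\ge1$ user–item pairs drawn uniformly from the $nm$ possible pairs, with or without replacement. Sums and products over $\Omega$ run over the draws. For nonnegative numbers $z_{ui}$ with average $\bar z$,

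$$E\prod_{(u,i)\in\Omega}z_{ui}\le\bar z^{\,|\Omega|}. \tag{2}$$

With replacement, (2) is an equality by independence. Without replacement, it is Maclaurin's inequality (Hardy, Littlewood, and Pólya 1952, Theorem 52). To verify it, replace two entries $x<\bar z<y$ by $\bar z$ and $x+y-\bar z$. This preserves their sum and increases their product, so the left side cannot decrease. After at most $nm$ such steps, all entries equal $\bar z$.

### 2.2. Model Framework

User $u$ belongs to a known cluster $v_u$ among $N\le n$ clusters, and item $i$ belongs to a known cluster $j_i$ among $M\le m$ clusters. The model of Bi et al. (2017) is

$$\theta_{ui}=(\mathbf p_u+\mathbf s_{v_u})'(\mathbf q_i+\mathbf t_{j_i}),$$

where the four vectors lie in $\mathbb R^K$. We collect all such vectors in $\boldsymbol\gamma$. Given $\Omega$, each draw $(u,i)$ yields an independent rating $r_{ui}$ with density $f(\cdot|\theta_{ui})$.

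For a nonnegative penalty $D$, the parameter space is

$$\mathcal S(k)=\{\tilde{\boldsymbol\gamma}:\|\tilde{\boldsymbol\gamma}\|_\infty\le L,\ D(\tilde{\boldsymbol\gamma})\le k^2\},$$

and it contains the true value $\boldsymbol\gamma$. Put $d=(n+m)K$. The original condition $k=O(\sqrt{(n+m+N+M)K})$ is then $k\le c_0\sqrt d$ for a constant $c_0$.

The estimator $\hat{\boldsymbol\gamma}$ is any minimizer over $\mathcal S(k)$ of

$$\mathcal L(\tilde{\boldsymbol\gamma})=-\sum_{(u,i)\in\Omega}\log f(r_{ui}|\tilde\theta_{ui})+\lambda D(\tilde{\boldsymbol\gamma}),\qquad\lambda\ge0.$$

Its error is measured by

$$h^2(\hat{\boldsymbol\gamma},\boldsymbol\gamma)=\frac1{nm}\sum_{u=1}^n\sum_{i=1}^mh_\Theta^2(\hat\theta_{ui},\theta_{ui}).$$

If the minimizer is not measurable, our upper bounds hold for outer probability.

## 3. The General Method

Call a parameter *far* if its distance $h$ from the truth is at least $\epsilon$. We cut $\mathcal S(k)$ into cells on which each $\theta_{ui}$ varies by at most $\delta$, and choose one far point from every cell that contains one. For each chosen point we form the root likelihood ratio against the truth, with $f^{1/2}$ enlarged to $f^{1/2}+\delta G$. Here $G$ is the Lipschitz coefficient of $f^{1/2}$, and the enlargement is the usual one for Lipschitz classes (van der Vaart 1998, Example 19.7). The sum of these ratios is bounded below whenever the estimator is far, while (1) and (2) show that its mean is small.

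The usual single-scale bracketing argument has three further steps:

1. It bounds the total mass of each bracket.
2. It converts the affinity of a bracket, which is not a density, into a distance.
3. It transfers that distance from the bracket to the estimator.

We avoid the first two because the enlargement is never squared. Its mean splits into the affinity of two densities and one linear term. We avoid the third because the chosen points are already far. Consequently, we need no comparison between $h$ and a Euclidean norm, such as Lemma 2 of Bi et al. (2017). The cells do not depend on $\epsilon$, so there is also no entropy equation to solve.

## 4. Theory

We use the regularity condition of Bi et al. (2017).

**Assumption 1.** For all values $\theta,\tilde\theta$ generated by parameters in $\mathcal S(k)$,

$$|f^{1/2}(r|\theta)-f^{1/2}(r|\tilde\theta)|\le G(r)|\theta-\tilde\theta|,$$

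where $G\ge0$ and $EG^2(r_{ui})\le\bar G^2$ for all $u$ and $i$.

Since $\nu$ is a probability measure, the Cauchy–Schwarz inequality gives

$$\int G(r)f^{1/2}(r|\theta_{ui})\,d\nu(r)\le\bar G. \tag{3}$$

This is our only use of the moment condition. If that condition is read as $\int G^2d\nu\le\bar G^2$, then (3) again follows from Cauchy–Schwarz, so both readings are covered.

Part (b) below is the bound in Theorem 1 of Bi et al. (2017), with $c=1/4$ and with 1 in place of 7.

**Theorem 1.** *Consider the model and uniform sampling scheme of Section 2, and let Assumption 1 hold. Put $B=16L^2\bar G$ and $J=\lceil|\Omega|/(n+m)\rceil$.*

*(a) For every $\lambda\ge0$ and $\epsilon>0$,*

$$P\{h(\hat{\boldsymbol\gamma},\boldsymbol\gamma)\ge\epsilon\}\le\exp\left\{d(\log J+B)+\tfrac12\lambda D(\boldsymbol\gamma)-\tfrac12|\Omega|\epsilon^2\right\}.$$

*(b) Suppose $\rho=|\Omega|/\sqrt{nmK}\ge\rho_0$ for a constant $\rho_0>1$. Take any $C>0$ with $C^2\ge8+(4B+2c_0+2)/\log\rho_0$, and let*

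$$\epsilon_{|\Omega|}=C\,\frac{\sqrt{(n+m)K}}{|\Omega|^{1/2}}\left\{\log\frac{|\Omega|}{\sqrt{nmK}}\right\}^{1/2}.$$

*If $\lambda<\epsilon_{|\Omega|}^2/(2k)$, then*

$$P\{h(\hat{\boldsymbol\gamma},\boldsymbol\gamma)\ge\epsilon_{|\Omega|}\}\le\exp\left(-\tfrac14|\Omega|\epsilon_{|\Omega|}^2\right).$$

**Remark 1.** The original statement does not specify the law of $\Omega$. Some condition is needed, because $h$ averages over all users and an arbitrary design could omit half of them. Our proof uses the design only through (2), so it also covers the following schemes.

- If pairs are included independently with a common probability, the theorem holds conditionally on $|\Omega|$.
- If pairs are drawn independently with arbitrary probabilities $\pi_{ui}$, it holds with $h^2$ replaced by the $\pi$-weighted average. That average is at least $\kappa h^2$ when all $\pi_{ui}\ge\kappa/(nm)$.
- If $\Omega$ is fixed, it holds with $h^2$ replaced by the average over $\Omega$. In this case (2) is the arithmetic–geometric mean inequality.

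**Remark 2.** The condition on $\rho$ keeps the rate from degenerating, since the formula is undefined for $\rho<1$ and vanishes at $\rho=1$. It holds with $\rho_0=2$ whenever $|\Omega|\ge(n+m)K$. No consistency result can hold uniformly as $\rho\downarrow1$: for $n=m$ and $K=1$, a fraction of about $e^{-1}$ of the users then have no ratings.

Bi et al. (2017) call $\epsilon_{|\Omega|}$ the best possible rate. Their Remark 4 uses this phrase for the rate delivered by sieve theory, and they state no lower bound. The next result supplies one. It plays no part in the proof of Theorem 1.

**Theorem 2.** *There are absolute constants $c_1,\tau_0>0$ and a fixed family of densities, satisfying Assumption 1 with $G\equiv1$, with the following property. In the setting of Section 2, let $L\ge1$, $D=\|\cdot\|_2^2$, $k^2\ge d$, $K\le\min(n,m)$, and $\tau=|\Omega|/d\ge\tau_0$. Then every estimator $\tilde{\boldsymbol\gamma}$ satisfies*

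$$\sup_{\boldsymbol\gamma\in\mathcal S(k)}P_{\boldsymbol\gamma}\left\{h^2(\tilde{\boldsymbol\gamma},\boldsymbol\gamma)\ge c_1\frac{\log\tau}{\tau}\right\}\ge\frac13.$$

**Remark 3.** We have $\rho=\tau\sqrt K\,(n+m)/\sqrt{nm}$. If $K$ and $\max(n/m,m/n)$ are bounded, or are at most a fixed power of $\tau$, then $\log\rho$ and $\log\tau$ have the same order. Theorems 1(b) and 2 then match up to constants.

The rate $\epsilon_{|\Omega|}$ is not optimal for all shapes. Take $K=1$, $m=\lceil\sqrt n\rceil$, and $|\Omega|=\lceil n\log n\rceil$. Then $\epsilon_{|\Omega|}$ does not tend to zero, whereas Theorem 1(a) gives $h^2=O_p(\log\log n/\log n)$ under the same condition on $\lambda$.

## 5. Discussion

The proof uses only two facts about the estimator: it lies in $\mathcal S(k)$, and its loss does not exceed that of the truth. Theorem 1 therefore applies to any algorithm whose output has these properties. It does not cover an arbitrary stationary point, or missingness that depends on the unobserved ratings.

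Theorem 2 explains why one resolution suffices. In the matching regime of Remark 3, no argument based on Assumption 1 alone can improve the order of the bound. The densities in that theorem are constructed for the purpose, so the logarithm may still be removable for particular families such as the normal or logistic model.

## Supplementary Materials

### Proof of Theorem 1

(a) The $d$ coordinates of the vectors $\mathbf a_u=\mathbf p_u+\mathbf s_{v_u}$ and $\mathbf b_i=\mathbf q_i+\mathbf t_{j_i}$ lie in $[-2L,2L]$. Cutting this interval into $J$ equal parts splits $\mathcal S(k)$ into at most $J^d$ cells. Within a cell, $\theta_{ui}=\mathbf a_u'\mathbf b_i$ varies by at most

$$\delta=2K\cdot2L\cdot\frac{4L}{J}.$$

By the choice of $J$, we have $|\Omega|\delta\bar G\le Bd$.

From each cell containing a point $\tilde{\boldsymbol\gamma}$ with $h(\tilde{\boldsymbol\gamma},\boldsymbol\gamma)\ge\epsilon$, choose one such point. The chosen points form a nonrandom set $\mathcal A$. Define

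$$W=\sum_{\tilde{\boldsymbol\gamma}\in\mathcal A}\ \prod_{(u,i)\in\Omega}\frac{f^{1/2}(r_{ui}|\tilde\theta_{ui})+\delta G(r_{ui})}{f^{1/2}(r_{ui}|\theta_{ui})},$$

where the denominators are positive almost surely.

If $h(\hat{\boldsymbol\gamma},\boldsymbol\gamma)\ge\epsilon$, then the cell of $\hat{\boldsymbol\gamma}$ contributes a term to $W$. Assumption 1 and $\mathcal L(\hat{\boldsymbol\gamma})\le\mathcal L(\boldsymbol\gamma)$ then give

$$W\ge\prod_{(u,i)\in\Omega}\frac{f^{1/2}(r_{ui}|\hat\theta_{ui})}{f^{1/2}(r_{ui}|\theta_{ui})}\ge e^{-\lambda D(\boldsymbol\gamma)/2}.$$

Given $\Omega$, the factors in each term of $W$ are independent. By (1) and (3), their means are at most $1-\frac12h_\Theta^2(\tilde\theta_{ui},\theta_{ui})+\delta\bar G$. Hence (2) yields

$$EW\le\sum_{\tilde{\boldsymbol\gamma}\in\mathcal A}\left\{1-\tfrac12h^2(\tilde{\boldsymbol\gamma},\boldsymbol\gamma)+\delta\bar G\right\}^{|\Omega|}\le J^d\exp\left(Bd-\tfrac12|\Omega|\epsilon^2\right).$$

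Markov's inequality proves (a).

(b) Write $\epsilon=\epsilon_{|\Omega|}$. The choice of $C$ gives

$$|\Omega|\epsilon^2\ge d\,(8\log\rho+4B+2c_0+2). \tag{4}$$

Since $h^2\le2$, we may assume $\epsilon^2\le2$. Then (4) implies $|\Omega|\ge d$. Using $4nm\le(n+m)^2$, we obtain

$$\rho^2\ge\frac{4|\Omega|}{n+m}\cdot\frac{|\Omega|}{d}\ge J.$$

Also $\lambda D(\boldsymbol\gamma)\le k\epsilon^2/2\le k\le c_0d$. By (4),

$$d(\log J+B)+\tfrac12\lambda D(\boldsymbol\gamma)\le d\left(2\log\rho+B+\tfrac12c_0\right)\le\tfrac14|\Omega|\epsilon^2,$$

and (b) follows from (a). ∎

### Proof of Theorem 2

We use two standard facts about the mutual information $I$ between a variable $X$ and data $Y$ (Cover and Thomas 2006). First, $I$ is at most the mean Kullback–Leibler divergence of the law of $Y$ given $X$ from any fixed law. Second, if $X$ is uniform on $H\ge2$ values, every guess of $X$ based on $Y$ is wrong with probability at least $1-(I+\log2)/\log H$. The latter is Fano's inequality.

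*The densities.* Let $\nu$ be uniform on $[0,1]$. Let $w(\theta)$ be the distance from $\theta$ to the set

$$Z=(-\infty,0]\cup\{1/l:l=1,2,\ldots\}\cup[1,\infty).$$

Put $f(\cdot|\theta)=1$ for $\theta\in Z$, and

$$f(r|\theta)=1+w(\theta)\cos(2\pi lr)\qquad\text{for }\frac1{l+1}<\theta<\frac1l.$$

These are densities with values in $[3/4,5/4]$, and they are 1-Lipschitz in $\theta$. Within one interval this holds because $w$ is 1-Lipschitz. Otherwise a point of $Z$ lies between $\theta$ and $\tilde\theta$, so $w(\theta)+w(\tilde\theta)\le|\theta-\tilde\theta|$. As $f\ge3/4$, Assumption 1 holds with $G\equiv1$.

Let $H=\lceil2(\tau/\log\tau)^{1/4}\rceil$. For $H\le l<2H$, let $x_l$ be the midpoint of the $l$th interval. Then $w(x_l)=1/\{2l(l+1)\}$ lies between $1/(8H^2)$ and $1/(2H^2)$. The squared sum of two root densities is at most 5 and the cosines are orthogonal, so for $l\ne l'$,

$$h_\Theta^2(x_l,x_{l'})\ge\frac{w^2(x_l)+w^2(x_{l'})}{10}\ge\frac1{320H^4}=:\Delta^2.$$

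Moreover, $\log f\le f-1$ gives

$$\int f(r|x_l)\log f(r|x_l)\,dr\le\frac{w^2(x_l)}2\le\frac1{8H^4}. \tag{5}$$

*The prior.* By symmetry, assume $n\ge m$. Split the items into $K$ blocks of size at most $2m/K$. For items in block $g$, let $\mathbf q_i$ be the $g$th coordinate vector. Set all group effects to zero, and draw the entries $p_{ug}$ independently and uniformly from the $H$ midpoints. The resulting $\boldsymbol\gamma$ lies in $\mathcal S(k)$, and $\theta_{ui}=p_{ug}$ on block $g$.

*The error.* The expected number of ratings by user $u$ on block $g$ is at most $2|\Omega|/(nK)\le4\tau$. The design is independent of $p_{ug}$. Given the design, all other ratings are independent of $p_{ug}$ and these ratings jointly. By (5), the information in the data about $p_{ug}$ therefore satisfies

$$I\le\frac{4\tau}{8H^4}\le\frac{\log\tau}{32}.$$

Since $\log H\ge\log2+\frac18\log\tau$, Fano's inequality shows that every guess of $p_{ug}$ is wrong with probability at least $1/2$ when $\tau\ge\tau_0=2^{16}$.

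Round each $\tilde\theta_{ui}$ to a nearest one of the $H$ midpoints in the distance $h_\Theta$. Let $F$ be the fraction of the $nm$ pairs for which the result differs from $\theta_{ui}$. Then $EF\ge1/2$ and $F\le1$, so $P(F\ge1/4)\ge1/3$. By the triangle inequality, each such pair has $h_\Theta(\tilde\theta_{ui},\theta_{ui})\ge\Delta/2$. Thus, with probability at least $1/3$,

$$h^2(\tilde{\boldsymbol\gamma},\boldsymbol\gamma)\ge\frac{\Delta^2}{16}\ge c_1\frac{\log\tau}{\tau},$$

where the last step uses $H\le3(\tau/\log\tau)^{1/4}$. This probability is an average over the prior, so it is at least $1/3$ for some $\boldsymbol\gamma\in\mathcal S(k)$. ∎
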